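# Packing and covering the obstructions to quasichordality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is $k$-quasichordal if it is a clique-sum of cliques and graphs of treewidth at most $k$. We prove that every graph either has $t$ disjoint induced subgraphs that are not $k$-quasichordal, or becomes $k$-quasichordal after the deletion of $t(2k\log 2t)^{O(1)}$ vertices. Then we show that, among the classes glued together from cliques and a proper minor-closed family, only the quasichordal ones admit such a duality.

## 1. Introduction

The *cycle completable* graphs are the patterns on which real positive definite completability can be tested on cliques and cycles alone [1]. Chudnovsky and McInnis [5] placed them in a hierarchy, calling a graph *$k$-quasichordal* if it is a clique-sum of cliques and graphs of treewidth $\le k$. The first level consists of the chordal graphs and the second of the cycle completable graphs.

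Suppose that many vertices must be discarded before a graph becomes $k$-quasichordal. Must it contain many disjoint obstructions? Theorem 1.1, proved in Section 5, says that it must.

**Theorem 1.1.** *There is an absolute constant $d$ such that, for all $k,t\ge1$, every graph has either*

- *$t$ vertex-disjoint induced subgraphs, none of them $k$-quasichordal, or*
- *a set of at most $t(2k\log 2t)^d$ vertices whose deletion leaves a $k$-quasichordal graph.*

For fixed $k$ this is optimal up to the power of the logarithm. Indeed, take a bounded-degree expander with $N$ vertices and girth $\Omega(\log N)$. It has $O(N/\log N)$ disjoint cycles. It needs $\Omega(N)-k$ deletions, because triangle-free $k$-quasichordal graphs have treewidth $\le k$.

A duality of this kind, with any bound depending only on $t$, is called an *Erdős–Pósa property*. Two cases of ours were known. For triangle-free graphs the obstructions are the subgraphs of treewidth $>k$. There the property is due to Robertson and Seymour [14], a near-linear bound to Chekuri and Chuzhoy [4], and the optimal $O_k(t\log t)$ to Cames van Batenburg, Huynh, Joret and Raymond [3]. For $k=1$ the obstructions are the holes, and Kim and Kwon [12] proved the bound $O(t^2\log t)$. Ours is smaller, though theirs comes with an algorithm.

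For $k\ge2$ and arbitrary graphs we know of no earlier bound. The difficulty is that neither a hole nor a subgraph of large treewidth need be an obstruction. The recent induced Erdős–Pósa theorem of [6] deletes whole neighborhoods, so it does not control the number of deleted vertices.

The result passes to subclasses.

**Theorem 1.2.** *Let $\mathcal C$ be a class of $k$-quasichordal graphs that contains all cliques and is closed under induced subgraphs and clique-sums. Every graph has $t$ disjoint induced subgraphs outside $\mathcal C$, or at most $t(2k\log 2t)^d+(k+1)t$ vertices whose deletion leaves a member of $\mathcal C$.*

By [5, Theorem 1.1], the cycle completable graphs are those with no induced $K_{3,3}$, wheel, prism, or proper subdivision of $K_4$. By [7], the clique-sums of cliques and holes are the graphs with no induced theta, pyramid, prism, or wheel (the *Truemper configurations*). So each of these two families has the Erdős–Pósa property as induced subgraphs, with a near-linear bound. In contrast, thetas alone do not have it [13], nor do holes of length at least five [12].

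The property also characterizes quasichordality. Section 6 proves Theorem 1.2 and the following.

**Theorem 1.3.** *Let $\mathcal M$ be a minor-closed class omitting some graph, and let $\mathcal C$ consist of the clique-sums of cliques and members of $\mathcal M$. The following are equivalent:*

- (a) *The graphs outside $\mathcal C$ have the Erdős–Pósa property as induced subgraphs.*
- (b) *They have it with bound $O_{\mathcal C}(t\log^d 2t)$.*
- (c) *For some $k$, every member of $\mathcal C$ is $k$-quasichordal.*

In a minimal counterexample to Theorem 1.1, every cutset that is nearly a clique has one side needing most of the deletions. We find large cliques that point to these sides, and then show that two of them disagree. The cliques are found by sampling random routes, after a rerouting step (Lemma 4.1) has made most pairs of routes disjoint.

Several tools are borrowed. Orienting separations is the tangle method of [15]. The cut-matching game is applied to well-linked sets in [4], and random paths are sampled in [8]. The counting in Lemma 3.5 adapts [9, 10].

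## 2. Definitions

Graphs are finite and simple, and a vertex set is identified with the subgraph it induces. Cliques may be empty, so disjoint unions are clique-sums. Clique-sums delete no edges. We write $\omega$ for the clique number. Two disjoint sets are *adjacent* if an edge joins them, and a vertex is *complete* to a set if it is adjacent to all its members. A *separation* of $G$ is a pair $(A,B)$ with $A\cup B=V(G)$ and no edge between $A\setminus B$ and $B\setminus A$. Logarithms are binary, and unsubscripted $O(\cdot)$ hides absolute constants.

Fix $k\ge1$. A graph is *good* if it is $k$-quasichordal and *bad* otherwise. Let $\nu(G)$ be the largest number of disjoint bad sets in $G$. Let $\tau(G)$ be the least number of vertices whose deletion makes $G$ good.

In a tree decomposition with tree $T$, let $T_v$ be the subtree of nodes whose bags contain $v$. The decomposition is *good* if each bag is a clique or has at most $k+1$ vertices. By [5, Theorem 1.2], a graph is good exactly when it has a chordal supergraph with no new $(k+2)$-clique. Passing to a clique tree, we see that *a graph is good exactly when it has a good decomposition*. Good graphs are therefore closed under induced subgraphs and edge contractions, as well as clique-sums.

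A set $U$ of even size is *well-linked* if, for every partition of $U$ into equal halves, $|U|/2$ disjoint paths join the halves. We use two published facts about expanders.

**(E1)** (Khandekar, Rao and Vazirani [11].) Suppose that each partition of a set $U$ into equal halves is assigned a perfect matching between the halves. Then some $c=O(\log^2|U|)$ of these matchings, with repetition allowed, form a multigraph $F$ in which at least $|Y|/2$ edges leave each set $Y$ with $|Y|\le|U|/2$.

**(E2)** (The conductance bound of Sinclair and Jerrum [16].) For such an $F$ there is $\ell=O(c^2\log|U|)$ such that the $\ell$-step lazy random walk from any vertex ends at any given vertex with probability at least $1/(2|U|)$.

## 3. Localizing

Here we build large cliques from the goodness of small configurations.

**Lemma 3.1.** *Let $K$ be a clique with $|K|\ge k+1$, and let $C$ be a connected set, disjoint from $K$, in which every vertex of $K$ has a neighbor. If $C\cup K'$ is good for every $(k+1)$-subset $K'\subseteq K$, then some vertex of $C$ is complete to $K$.*

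*Proof.* We may take $C$ minimal. Suppose $|C|\ge2$, and let $x,y$ be distinct leaves of a spanning tree of $C$. By minimality there are $x',y'\in K$ whose only neighbors in $C$ are $x$ and $y$ respectively. Choose a $(k+1)$-subset $K'\subseteq K$ containing both, and take a good decomposition of $C\cup K'$. By the Helly property of subtrees, some bag contains $K'$ and meets $C$. It has at least $k+2$ vertices, so it is a clique. Thus $x',y'$ have a common neighbor in $C$, a contradiction. ∎

The next lemma extends [5, Lemma 3.2] to all $k$.

**Lemma 3.2.** *A bad graph $H$ whose proper induced subgraphs are all good has $\omega(H)\le k+1$.*

*Proof.* Such an $H$ is not a clique and has no clique cutset. Suppose that $K$ is a maximal clique with $|K|\ge k+2$. Then $H-K$ is nonempty and connected. Each $v\in K$ has a neighbor in it, since otherwise $K-v$ would be a cutset. Lemma 3.1 now contradicts the maximality of $K$. ∎

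**Lemma 3.3.** *Let $B_1,\dots,B_m$, with $m\ge k+2$, be disjoint, pairwise adjacent, connected sets, any $k+2$ of which have a good union. Then some clique meets them all.*

*Proof.* Contract each of $B_2,\dots,B_m$ to a vertex. Lemma 3.1 gives a vertex of $B_1$ with a neighbor in every other $B_i$. Undo the contractions and replace $B_1$ by this vertex. The hypotheses still hold, so we can treat $B_2,\dots,B_m$ in turn in the same way. ∎

**Lemma 3.4.** *Let $V(G)$ be partitioned into $L,W,R$, with no edge between $L$ and $R$. If $Q\subseteq L$ and $Q'\subseteq R$ are cliques, then at most $\omega(W)+(2k+2)\nu(G)+k$ disjoint paths join $Q$ to $Q'$.*

*Proof.* From a family of such paths, repeatedly discard a group of at most $2k+2$ paths whose vertices form a bad set. This happens at most $\nu(G)$ times. Let $P_1,\dots,P_N$ remain, directed from $Q$ to $Q'$. We assume $N\ge k+1$ and show $N\le\omega(W)$.

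Choose vertices $v_i\in P_i\setminus R$ forming a clique $K$, with the sum of their positions along the paths as large as possible. The first vertices show that a choice exists. The *tail* of $P_i$ is the part strictly after $v_i$. Tails are nonempty and end in $Q'$, so any union of tails is connected.

Among all vertices of tails, let $x$ have the most neighbors in $K$. Suppose that $x$ is not adjacent to $v_j$. Let $C$ be a union of $k+1$ tails, including that of $P_j$ and the one containing $x$. At least $k+1$ vertices of $K$ have neighbors in $C$, and by Lemma 3.1 some vertex of $C$ is adjacent to all of them. This contradicts the choice of $x$.

So $x$ is complete to $K$. Then $x\in R$, since otherwise it could replace the $v_i$ on its path. Hence $K$ misses $L$, and $K\subseteq W$. ∎

**Lemma 3.5.** *Let $\Gamma$ be a graph on $M$ vertices in which every set of at most $k+3$ vertices is good. Suppose that $12k$ independent uniformly random vertices include a $2k$-clique with probability at least $1/4$. Then $\omega(\Gamma)\ge2^{-49}M$.*

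*Proof.* We first show:

$(\ast)$ If the common neighborhood $D$ of distinct nonadjacent vertices $v,v'$ contains a $k$-clique $Q$, then $D$ is a clique.

For $y\in D\setminus Q$, Lemma 3.1 with $K=Q\cup\{v\}$ and $C=\{y,v'\}$ shows that $y$ is complete to $Q$. Exchanging $y$ for a vertex of $Q$ and repeating the argument shows that $y$ is adjacent to every other vertex of $D\setminus Q$. This proves $(\ast)$.

Let $f_jM^j$ be the number of ordered $j$-cliques, and put $\alpha=2^{-14}$. Since $\binom{12k}{2k}f_{2k}\ge1/4$, we have $f_{2k}\ge\alpha^k$. So $f_{j+1}\ge\alpha f_j$ for some $j$ with $k\le j<2k$. Call an ordered $j$-clique *rich* if it has at least $\alpha M/2$ common neighbors. At most half of the ordered $(j+1)$-cliques begin with a $j$-clique that is not rich. Hence there are at least $f_{j+1}M^j/2\ge\alpha^kM^j/2$ rich cliques.

We may assume $\omega(\Gamma)\le\alpha M/4$. The common neighborhood of a rich clique then contains $s\ge\alpha M/8$ disjoint nonadjacent pairs. By $(\ast)$, a further nonedge runs between any two of these pairs. That neighborhood therefore contains at least $s+\binom s2\ge\alpha^2M^2/128$ nonedges.

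By double counting, the common neighborhood $D$ of some nonadjacent pair contains at least $\alpha^{k+2}M^j/128$ ordered $j$-cliques. As $k+2\le3j$, we get $|D|\ge\alpha^3M/128=2^{-49}M$. By $(\ast)$, $D$ is a clique. ∎

## 4. Routing

In a grid, $N$ paths may be forced to intersect pairwise even though no vertex lies on three of them. In a good graph, almost all such intersections can be avoided.

**Lemma 4.1.** *Let $P_1,\dots,P_N$ be paths in a good graph $G$, with no vertex on more than $c$ of them. There are connected sets $P_i'$, each containing the ends of $P_i$, such that only $O(k^2c^5N\log2N)$ ordered pairs $(i,j)$ have $P_i'\cap P_j'\ne\emptyset$.*

*Proof.* By shortcutting, we may assume that the paths are induced. Take a good decomposition whose tree $T$ has maximum degree at most three, duplicating bags if necessary. Each path has at most two vertices in a clique, and hence at most $k+1$ in any bag. A bag that is not a clique meets at most $\lambda=c(k+1)$ paths. Assign each of the $2N$ path ends to a node whose bag contains it.

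Let $R$ be a subtree of $T$. Its *portals* are the nodes outside $R$ with a neighbor in $R$. We only use subtrees with at most two portals. A vertex $v$ is *inside* $R$ if $T_v\subseteq R$, and a path is *active* in $R$ if it has a vertex inside $R$. Let $a(R)$ count the ends assigned to $R$, and let $w(R)$ count the active paths.

An active path with no end assigned to $R$ contains a *crossing*: a maximal subpath inside $R$, extended by one vertex at each end. These two vertices are its *gates*. They are nonadjacent, and each lies in the bag of a portal.

*Busy subtrees.* Call $R$ *busy* if $w(R)>2a(R)+4\lambda$. In that case, more than $w(R)/2$ active paths have no end assigned to $R$ and avoid every portal bag that is not a clique. Fix one crossing in each of them. Its gates lie in different portal bags, so $R$ has two portals. Call the path of $T$ between them, portals included, the *spine*. All these crossings meet every spine bag, and there are more than $\lambda$ of them. So every spine bag is a clique.

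*Regions.* We define *regions* recursively, starting from $T$. Each region $R$ has a *core*, and its children are the components left when the core is deleted from $R$.

- If $R$ is busy, the core is the part of the spine in $R$.
- If $R$ is not busy and $a(R)=0$, the core is $R$. We call $R$ *final*.
- Otherwise we call $R$ *split*, and the core is one node. If $R$ has at most one portal, choose it so that every child receives at most $a(R)/2$ ends. If $R$ has two portals, choose it on the path between them, at a weighted median, so that every child meeting that path receives at most $a(R)/2$ ends.

Every region has at most two portals. Every child either receives at most half of its parent's ends or has a single portal, and a region with a single portal is not busy. Thus $a$ halves at least once in any two generations. A region with $a=0$ has no grandchildren. So there are $O(\log2N)$ generations, and $\sum_Ra(R)=O(N\log2N)$.

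A split region has $w(R)\le6\lambda a(R)$, and each of its at most three children has at most $w(R)$ active paths. A child of a busy region has a single portal, whose bag is a clique. It therefore has no crossings, and satisfies $w\le a$. Since $T$ itself is split,
$$\Sigma:=\sum_Rw(R)=O(\lambda N\log2N).$$

Let $D_R$ be the set of vertices $v$ inside $R$ for which $T_v$ meets the core. The sets $D_R$ partition $V(G)$.

*Rerouting.* Let $R$ be a busy region, and let $S$ be the union of its spine bags. The neighborhood of each component of $G-S$ lies in one spine bag, so it is a clique. An induced path that meets $S$ therefore meets it in a subpath. Now $D_R$ is $S$ with the two portal bags removed. Hence each $P_i$ meets $D_R$ in at most five maximal subpaths, which we call *stretches*. Also, each fixed crossing lies in $D_R$ apart from its gates.

No vertex lies on more than $c$ of the fixed crossings of $R$. By Menger's theorem, their union contains at least $w(R)/(2c)$ disjoint paths between the two portal bags. Call these *threads*. Give one thread to each $P_i$ that meets $D_R$, using each thread at most $2c$ times. A thread meets every spine bag, so its union with any subset of $D_R$ is connected.

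Do this for every busy region. Form $P_i'$ from $P_i$ by deleting the interior vertices of all its stretches and then adding all its threads. This set is connected and contains the ends of $P_i$.

*Counting.* From here on, "gate" refers to the fixed crossings. If $v$ lies on a thread of $R$, then either $v\in D_R$, or $v$ is a gate and an edge of some $P_i$ joins it to $D_R$. So $v$ lies on at most $2c+1$ threads, and in at most $c+2c(2c+1)\le7c^2$ of the sets $P_i'$.

Mark the gates, the ends of stretches, and the vertices of the $P_i$ that lie in $D_R$ for split $R$. This marks $O(k\Sigma)$ vertices, so $O(kc^4\Sigma)$ pairs intersect at a marked vertex.

Suppose instead that $P_i'$ and $P_j'$ share an unmarked vertex $v\in D_R$. As $v$ is not a gate, it lies on no thread of another region. If $R$ is busy, then $P_i$ and $P_j$ received the same thread of $R$, which happens for at most $2c\,w(R)$ pairs. Otherwise $v\in P_i\cap P_j$, so $R$ is final and both paths are active in it. This happens for at most $w(R)^2\le4\lambda w(R)$ pairs. The total is $O(kc^4\Sigma)$, as required. ∎

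From now on, write $\Lambda(n)=2k\log2n$. Since $\Lambda(n)\ge2$ for $n\ge1$, absolute constants can be absorbed into its powers.

**Lemma 4.2.** *There is an absolute constant $b$ with the following property. Let $n,t\ge1$ be integers with $n\ge t\Lambda^b$, where $\Lambda=\Lambda(n)$. Suppose that $\tau(G)\le n$ and $\nu(G)\le t$, and that $U$ is well-linked in $G$ with $n/\Lambda^4\le|U|\le n$. Then some clique of size $10(k+1)t$ is joined to $U$ by that many disjoint paths.*

*Proof.* *Random routes.* By (E1), there is an expander $F$ on $U$ whose edges $e$ are realized by paths $P_e$ of $G$, with no vertex on more than $c=\Lambda^{O(1)}$ of them. Choose $X$ with $|X|\le n$ and $G-X$ good. Deleting $X$ cuts these paths into at most $2cn$ pieces. Apply Lemma 4.1 to the pieces in $G-X$.

Let $S_e$ consist of $P_e\cap X$ and the replacements of the pieces of $P_e$. It is connected and contains the ends of $e$. For $x\in U$, put $S_x=\bigcup_{e\ni x}S_e$. At most $c^2n$ pairs $(S_e,S_{e'})$ meet in $X$, and at most $n\Lambda^{O(1)}$ meet outside $X$. So at most $n\Lambda^{O(1)}$ ordered pairs $(x,y)$ have $S_x\cap S_y\ne\emptyset$.

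Take $\ell$ as in (E2). An *$xy$-route* is the union of the sets $S_z$ along an $\ell$-step lazy random walk in $F$ from $x$, conditioned to end at $y$. It is connected and contains $x$ and $y$. A *random route* is an $xy$-route with $x,y$ independent and uniform in $U$.

By (E2), a random route uses any particular walk with at most twice the probability that the stationary random walk does. So its walk visits a given $z$ with probability at most $2(\ell+1)/|U|$. Two independent random routes therefore intersect with probability
$$\rho\le n\Lambda^{O(1)}\left(\frac{2(\ell+1)}{|U|}\right)^2\le\frac{\Lambda^{O(1)}}n.$$
Put $p=12k$ and $M=2^{60}k^2t$. Choose $b$ large enough that $p^4M\rho\le1/400$.

*Webs.* Choose $x_1,\dots,x_{2p}\in U$ independently and uniformly, and then independently choose an $x_ix_j$-route for each $i<j$. Call the union a *web*, and let $\beta$ be the probability that it is bad. Two independent webs intersect with probability at most $4p^4\rho$. Among $M$ independent webs, at most $t$ are bad and disjoint from all the others. Taking expectations gives $M(\beta-4p^4M\rho)\le t$, so $\beta\le1/50$.

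Suppose that a web is good. A centroid of a good decomposition gives a bag $K$ such that each component of the web minus $K$ contains $x_i$ for at most $p$ indices $i$. For each $i$, at least $p$ of the $2p-1$ routes at $x_i$ then meet $K$.

Choose a uniformly random perfect matching of the $2p$ indices, independently of the web. Given a good web, at least $p/2$ of the matching's $p$ routes meet $K$ in expectation. So with probability at least $1/3$, at least $p/4=3k$ do. If these routes are disjoint, then $|K|\ge3k>k+1$, so $K$ is a clique and they are pairwise adjacent.

Unconditionally, the routes of the matching are $p$ independent random routes. Since $\frac{49}{50}\cdot\frac13-p^2\rho>0.3$, we have shown:

$(\dagger)$ With probability at least $0.3$, among $p$ independent random routes some $2k$ are disjoint and pairwise adjacent.

*The clique.* Take $M$ independent random routes. Discard each one that intersects another. Then repeatedly discard a group of at most $k+3$ remaining routes with a bad union, which can happen at most $t$ times. Let $\Gamma$ be the graph on the $M$ indices that records adjacency between surviving routes, with discarded indices isolated. By contraction, every set of at most $k+3$ vertices of $\Gamma$ is good.

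By $(\dagger)$, $p$ independent uniformly random indices include a $2k$-clique of $\Gamma$ with probability at least
$$0.3-\frac{p^2}M-p\left(M\rho+\frac{(k+3)t}M\right)\ge\frac14.$$
Fix a choice of routes for which the conditional probability is at least $1/4$. Lemma 3.5 gives at least $2^{-49}M\ge10(k+1)t$ pairwise adjacent surviving routes. By Lemma 3.3, some clique of $G$ meets them all. These routes are disjoint and connected, and each meets $U$, so they contain the required paths. ∎

## 5. Covering

**Proof of Theorem 1.1.** We show that, for a sufficiently large absolute constant $h\ge\max(b,14)$, every bad graph satisfies $\tau\le\nu\,\Lambda(\tau)^h$. This implies $\log2\tau=O(\log2k\nu)$ and hence $\tau\le\nu\,\Lambda(\nu)^{O(1)}$, which gives the theorem.

Let $G$ be a counterexample with $n=\tau(G)$ least. Write $V=V(G)$, $t=\nu(G)$ and $\theta=n/(3\log2n)$. Since $n>t\Lambda(n)^h$ and $h$ is large,
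$$100(k+1)t\le\theta\le n/10.$$

Call a separation $(A,B)$ *cheap* if $A\cap B$ is a clique together with at most $\theta$ further vertices. Delete those vertices and use closure under clique-sums. This shows that for every $Z\subseteq V$,
$$\tau(Z)\le\tau(Z\cap A)+\tau(Z\cap B)+\theta.\tag{1}$$
Call a set $A$ *light* if $\tau(A)\le n/5$.

*Step 1: One side of each cheap separation is light, and the other has $\tau>3n/5$.* By (1), it suffices to find a light side. Suppose that neither $A$ nor $B$ is light. Take $\nu(A)$ disjoint minimal bad subsets of $A$, and let $Y$ be the set of their vertices in $B$. By Lemma 3.2, $|Y|\le\theta+(k+1)t\le2\theta$. Also $t\ge\nu(A)+\nu(B\setminus Y)$.

Put $n_1=\min(\tau(A),\lfloor0.9n\rfloor)$ and $n_2=\min(\tau(B\setminus Y),\lfloor0.9n\rfloor)$. Then $n_1+n_2\ge n-3\theta$. This follows from (1) if neither number is $\lfloor0.9n\rfloor$, and otherwise from the fact that both are at least $n/5-2\theta$.

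Deleting a vertex lowers $\tau$ by at most one. So $A$ and $B\setminus Y$ have subsets with $\tau$ exactly $n_1$ and $n_2$. With $\varepsilon=1/\log2n\le1/2$, the minimality of $n$ gives
$$t\ge\frac{n_1+n_2}{\Lambda(0.9n)^h}\ge\frac{1-\varepsilon}{(1-\varepsilon/7)^h}\cdot\frac n{\Lambda(n)^h}\ge\frac n{\Lambda(n)^h},$$
since $(1-\varepsilon/7)^h\le e^{-2\varepsilon}\le1-\varepsilon$. This is a contradiction.

*Step 2: A large clique mostly avoids the light sides.* Let $K$ be any clique, or any set of at most $k+1$ vertices. A *$K$-separation* is a separation $(A,B)$ with $K\subseteq A\cap B$, and its *order* is $\operatorname{ord}(A,B)=|(A\cap B)\setminus K|$. Fix an even integer $u$ with $\theta/4\le u\le\theta/3$. Every $K$-separation of order at most $2u$ is cheap.

Choose $U\subseteq V\setminus K$ maximal subject to $|U|\le u$ and
$$|A\cap U|\le\operatorname{ord}(A,B)\quad\text{for every $K$-separation $(A,B)$ with $A$ light.}\tag{2}$$

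Suppose that $|U|<u$. Call a $K$-separation $(A,B)$ *tight* if $A$ is light and equality holds in (2). The separation $(K\cup U,V)$ is tight. By the maximality of $U$, every vertex outside $K\cup U$ also lies in the first side of a tight separation.

Let $(A_1,B_1)$ and $(A_2,B_2)$ be tight. The $K$-separations $(A_1\cup A_2,B_1\cap B_2)$ and $(A_1\cap A_2,B_1\cup B_2)$ have the same total order as these two, so they are cheap. At most $u$ vertices of $(A_1\cup A_2)\cap B_1$ lie outside $A_2$. Hence (1) gives
$$\tau(A_1\cup A_2)\le\tau(A_1)+\tau(A_2)+u+\theta\le3n/5.$$
By Step 1, $A_1\cup A_2$ is light, and so is its subset $A_1\cap A_2$. Both new separations thus satisfy (2). The sum of their two inequalities is an equality, so both are tight. Taking unions repeatedly shows that $V$ is light, which is false.

So $|U|=u\ge n/\Lambda(n)^4$. Moreover, $U$ is well-linked in $G-K$. Otherwise Menger's theorem would give a $K$-separation of order less than $u/2$ with at least half of $U$ in each side, and its light side would violate (2).

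Lemma 4.2 now gives a clique $Q_K\subseteq V\setminus K$ of size $10(k+1)t$, joined to $U$ by disjoint paths in $G-K$. For a $K$-separation $(A,B)$, each of these paths that starts in $A$ either meets $(A\cap B)\setminus K$ or ends in $A\cap U$. By (2),
$$|Q_K\cap A|\le2\operatorname{ord}(A,B)\quad\text{whenever $A$ is light.}\tag{3}$$

*Step 3: Two of these cliques disagree.* Let $W$ be the union of $t$ disjoint minimal bad sets. Then $G-W$ is good, and $\omega(W)\le(k+1)t$ by Lemma 3.2. Take a good decomposition of $G-W$, with tree $T$.

For a node $x$ with bag $K$, put $Q_x=Q_K\setminus W$. This clique has at least $9(k+1)t$ vertices and avoids $K$. The subtrees of its vertices therefore lie in one component of $T-x$. Let $x$ point to its neighbor in that component. As $T$ has more nodes than edges, two nodes $x,y$ point to each other.

Let $J$ be the intersection of their bags. It separates $Q_x$ from $Q_y$ in $G-W$. By Lemma 3.4, at most $4(k+1)t$ disjoint paths join $Q_x$ to $Q_y$ in $G-J$. Menger's theorem gives a separation $(A,B)$ of $G$ with
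$$Q_x\subseteq A,\qquad Q_y\subseteq B,\qquad|(A\cap B)\setminus J|\le4(k+1)t.$$
It is cheap, and by symmetry we may assume that $B$ is not light.

Let $K\supseteq J$ be the bag of $x$. Then $(A\cup K,B\cup K)$ is a cheap $K$-separation of order at most $4(k+1)t$. Its second side is not light, so its first side is. Now (3) gives $|Q_x|\le8(k+1)t$, a contradiction. ∎

## 6. Classifying

Theorems 1.2 and 1.3 rest on two more lemmas. The second adapts the surface construction of [14].

**Lemma 6.1.** *Let $\mathcal C$ be as in Theorem 1.2. If a good graph $G$ does not have $t$ disjoint induced subgraphs outside $\mathcal C$, then deleting at most $(k+1)(t-1)$ vertices leaves a member of $\mathcal C$.*

**Lemma 6.2.** *Let $\mathcal M$ and $\mathcal C$ be as in Theorem 1.3. If $\mathcal M$ contains every planar graph, then* (a) *fails.*

**Proof of Theorems 1.2 and 1.3.** Theorem 1.1 followed by Lemma 6.1 gives Theorem 1.2, and hence (c)→(b). The implication (b)→(a) is immediate. If (c) fails, then $\mathcal M$ has unbounded treewidth. Graphs excluding a fixed planar minor have bounded treewidth [14], so $\mathcal M$ contains every planar graph. Lemma 6.2 then shows that (a) fails. ∎

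*Proof of Lemma 6.1.* We use induction on $t$, and may assume $G\notin\mathcal C$, so that $t\ge2$. Root a good decomposition, and let $V_x$ be the union of the bags at or below the node $x$. Choose a lowest $x$ with $V_x\notin\mathcal C$, and let $K$ be its bag.

If $K$ were a clique, then $V_x$ would be a clique-sum of $K$ and the sets $V_y$ for the children $y$ of $x$, all of which lie in $\mathcal C$. So $|K|\le k+1$. The set $V_x\setminus K$ is a disjoint union of members of $\mathcal C$, and it has no neighbor outside $V_x$. Delete $K$ and apply the inductive hypothesis to $G-V_x$. ∎

*Proof of Lemma 6.2.* Choose $r\ge5$ with $K_r\notin\mathcal M$, and let $g$ be the genus of $K_r$. Given $s$, embed $2s+1$ copies of $K_r$ in the orientable surface of genus $g$, in general position with respect to one another. Make each crossing a vertex, and then subdivide every edge once. Call the result $G_s$.

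Graphs outside $\mathcal C$ are nonplanar, and genus is additive over components [2]. So $G_s$ has at most $g$ disjoint induced subgraphs outside $\mathcal C$.

Each vertex of $G_s$ lies in at most two of the copies, so some copy $H$ survives the deletion of any $s$ vertices. This $H$ is an induced subdivision of $K_r$. It is 2-connected and triangle-free, and each of its edges has an end of degree two. Hence it has no clique cutset. It is neither a clique nor a member of $\mathcal M$, so $H\notin\mathcal C$. Since $s$ is arbitrary, (a) fails. ∎

## References

1. W. Barrett, C. R. Johnson and R. Loewy, The real positive definite completion problem: cycle completability, *Mem. Amer. Math. Soc.* 122 (1996).
2. J. Battle, F. Harary, Y. Kodama and J. W. T. Youngs, Additivity of the genus of a graph, *Bull. Amer. Math. Soc.* 68 (1962).
3. W. Cames van Batenburg, T. Huynh, G. Joret and J.-F. Raymond, A tight Erdős–Pósa function for planar minors, *Adv. Comb.* (2019).
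4. C. Chekuri and J. Chuzhoy, Large-treewidth graph decompositions and applications, *STOC* 2013; arXiv:1304.1577.
5. M. Chudnovsky and I. M. J. McInnis, Characterizing and generalizing cycle completable graphs, arXiv:2304.09335.
6. M. Chudnovsky, A. Reinald and S. Thomassé, Forbidding anticomplete planar minors: induced Erdős–Pósa property and Maximum Independent Set in QP, arXiv:2607.09646.
7. M. Conforti, G. Cornuéjols, A. Kapoor and K. Vušković, Universally signable graphs, *Combinatorica* 17 (1997).
8. M. Grohe and D. Marx, On tree width, bramble size, and expansion, *J. Combin. Theory Ser. B* 99 (2009).
9. A. Gyárfás, A. Hubenko and J. Solymosi, Large cliques in $C_4$-free graphs, *Combinatorica* 22 (2002).
10. A. F. Holmsen, Large cliques in hypergraphs with forbidden substructures, *Combinatorica* 40 (2020).
11. R. Khandekar, S. Rao and U. Vazirani, Graph partitioning using single commodity flows, *J. ACM* 56 (2009).
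12. E. J. Kim and O. Kwon, Erdős–Pósa property of chordless cycles and its applications, *J. Combin. Theory Ser. B* 145 (2020); arXiv:1711.00667.
13. O. Kwon and J.-F. Raymond, Packing and covering induced subdivisions, arXiv:1803.07581.
14. N. Robertson and P. D. Seymour, Graph minors. V. Excluding a planar graph, *J. Combin. Theory Ser. B* 41 (1986).
15. N. Robertson and P. D. Seymour, Graph minors. X. Obstructions to tree-decomposition, *J. Combin. Theory Ser. B* 52 (1991).
16. A. Sinclair and M. Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, *Inform. and Comput.* 82 (1989).
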